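\documentclass[twocolumn,amsmath,amssymb,prl]{revtex4}
\begin{document}

\title{A short proof that optimal decision boundaries for Gaussian inputs are planar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When noise is weak, a binary decision about a multidimensional signal is most informative if its boundary has the least probability--weighted area. We give a short proof that for Gaussian inputs the optimal boundaries are planes and nothing else, in every dimension and at every response probability. The proof uses a single perturbation, a random shift combined with a dilation, whose mean effect on the area is known exactly. It needs neither smoothness of the boundary nor an auxiliary functional inequality. We also solve the example of exponential inputs in two dimensions. There curved contours outperform straight ones, as Sharpee and Bialek found, but the closed contours that they proposed are never optimal.
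\end{abstract}

\maketitle

A neuron that either fires or stays silent divides its possible inputs into two classes. The hypothesis of efficient coding \cite{barlow,laughlin} suggests that this division should convey as much information as possible. Sharpee and Bialek \cite{sb} reduced this question, for weak noise, to minimizing the weighted area of the dividing surface. They derived a local equation for the surface and, by comparing its planar and spherical solutions, concluded that planes are best for Gaussian inputs.

As a statement about all possible boundaries, this conclusion is the Gaussian isoperimetric theorem \cite{st,borell}, whose cases of equality were settled by Carlen and Kerce \cite{ck}. There are proofs by symmetrization \cite{ehrhard}, by a two--point inequality \cite{bobkov}, by heat flow \cite{bl}, and by stochastic calculus or optimal control \cite{bm,bi}. The shortest that we know is the Euclidean case of an argument of Bakry, Baudoin, Bonnefont and Chafa\"{\i} \cite{bbbc}. It establishes a sharp gradient bound for the heat flow and then integrates along the flow to get an inequality for smooth functions, from which the inequality for sets follows by approximation.

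Closest in method to our proof are the variational arguments of McGonagle and Ross \cite{mr}, Rosales \cite{rosales}, Barchiesi, Brancolini and Julin \cite{bbj}, and Milman and Neeman \cite{mn}. From this line of work we take the idea of testing a minimizer against translations. These arguments use the local equation and the formula for the second variation of area, so they must either assume smoothness or invoke the regularity theory for minimizers. Here we show that these tools become unnecessary if the translation is random and is accompanied by a dilation. The average involved is Mehler's, familiar from the heat flow proofs, and shifts and dilations of Gaussian area appear together in the work of Colding and Minicozzi \cite{cm}. Our contribution is to apply this average once, to a minimizer, which gives the inequality and its equality cases in the same step.

We adopt the model of Ref.~\cite{sb}. Inputs ${\bf r}\in\mathbb R^d$ have a continuous, positive probability density $P$. The neuron spikes when $\bf r$ lies in a domain $G$, with boundary $\gamma$ and outward unit normal $\hat{\bf n}$. The spike probability and the noise entropy, in units of the noise amplitude, are
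\begin{equation}
p(G)=\int_G d^dr\,P({\bf r}),\qquad H(G)=\int_\gamma ds\,P({\bf r}).
\end{equation}
The response entropy is a function of $p$ alone, so a domain is optimal if it minimizes $H$ at fixed $p$.

We admit every set of locally finite perimeter as a domain, and ignore sets of zero volume. Two textbook facts about such sets will be used, both valid for any $P$ as above \cite{perimeter}:

(i) {\em The divergence theorem.} The distributional gradient of the indicator $1_G$ is the measure $-\hat{\bf n}\,ds$ on $\gamma$.

(ii) {\em Compactness.} A sequence of domains with bounded $H$ has a subsequence $G_k$ whose indicators converge in $L^1(P)$ to that of a domain $G$, and for any such limit $H(G)\le\liminf H(G_k)$.

By (ii), optimal domains exist for every $p$. Where $\gamma$ and $P$ are smooth, a small normal displacement $\psi$ changes $ds$ by $\kappa\psi\,ds$, with $\kappa={\rm div}\,\hat{\bf n}$, and changes $P$ by $\psi\,\hat{\bf n}\cdot\nabla P$. Thus $\delta p=\int_\gamma ds\,P\psi$ and $\delta H=\int_\gamma ds\,P\psi\,(\kappa+\hat{\bf n}\cdot\nabla\ln P)$, and Lagrange's rule gives the local equation of Ref.~\cite{sb},
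\begin{equation}
\label{local}
\lambda+\kappa+\hat{\bf n}\cdot\nabla\ln P=0 .
\end{equation}
We will need this equation only for exponential inputs.

Let the inputs first be uncorrelated and Gaussian, $P({\bf r})=(2\pi)^{-d/2}e^{-r^2/2}$. Write $U(p)$ for the noise entropy of a half--space of probability $p$. For the half--space $r_1>a$ we have $U=e^{-a^2/2}/\sqrt{2\pi}$ and $dp/da=-U$, so that $U'(p)=a$ and
\begin{equation}
\label{ode}
U''(p)=-1/U(p).
\end{equation}
With $U(0)=U(1)=0$, the function $U$ is continuous on $[0,1]$. The main theorem is the following.

{\em Every domain with $0<p<1$ satisfies $H\ge U(p)$, with equality if and only if it is a half--space.}

To prove it, we minimize
\begin{equation}
F(G)=H(G)-U\big(p(G)\big)
\end{equation}
over all domains, with no constraint on $p$. The minimum is attained, by (ii). It is at most zero, since $F$ vanishes on half--spaces and on the two trivial domains with $p=0,1$. It suffices to show that every nontrivial minimizer is a half--space. The minimum is then zero, which is the inequality, and every case of equality is itself a minimizer.

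So let $G$ be a minimizer with $0<p<1$; in particular $H\le U(p)$. For a vector $\bf z$ and an angle $0\le\theta\le\pi/4$, consider the shifted and dilated domain
\begin{equation}
G_{\bf z}=\{{\bf r}:\ {\bf r}\cos\theta+{\bf z}\sin\theta\in G\}.
\end{equation}
Let $P_{\bf z}$ be the Gaussian density with mean ${\bf z}\sin\theta$ and variance $\cos^2\theta$ in each direction. A change of variables gives the probability and entropy of $G_{\bf z}$,
\begin{equation}
\label{change}
p_{\bf z}=\int_G d^dr\,P_{\bf z},\qquad
H_{\bf z}=\cos\theta\int_\gamma ds\,P_{\bf z},
\end{equation}
where the factor $\cos\theta$ appears because area has one dimension fewer than volume. Now draw $\bf z$ from $P$. Variances of independent Gaussians add, so $\langle P_{\bf z}({\bf r})\rangle=P({\bf r})$ at every $\bf r$. Exchanging the order of the positive integrals, we get
\begin{equation}
\label{key}
\langle p_{\bf z}\rangle=p,\qquad \langle H_{\bf z}\rangle=H\cos\theta .
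\end{equation}

The perturbation thus lowers the mean entropy, at the price of fluctuations in the probability. These are found by differentiating $P_{\bf z}$ in Eq.~(\ref{change}):
\begin{equation}
\frac{\partial p_{\bf z}}{\partial\theta}
=\int_{G_{\bf z}}d^dr\,\big[{\bf z}\cdot{\bf r}+(d-r^2)\tan\theta\big]P({\bf r}).
\end{equation}
Hence $(p_{\bf z}-p)/\theta$ is bounded in absolute value by $|{\bf z}|+2d$, and as $\theta\to0$ it tends to ${\bf z}\cdot{\bf b}$, where
\begin{equation}
\label{sta}
{\bf b}=\int_G d^dr\,{\bf r}P=-\int_\gamma ds\,\hat{\bf n}P .
\end{equation}
The second equality is (i), since ${\bf r}P=-\nabla P$. The vector ${\bf b}/p$ is the spike--triggered average.

Write $U(q)=U(p)+U'(p)(q-p)+W(q)(q-p)^2$, where $W$ is continuous on $[0,1]$ and $W(p)=-1/[2U(p)]$ by Eq.~(\ref{ode}). At $q=p_{\bf z}$ the linear term averages to zero, and dominated convergence applies to the last term divided by $\theta^2$. Since $\langle({\bf z}\cdot{\bf b})^2\rangle=|{\bf b}|^2$, minimality of $G$ gives
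\begin{equation}
0\le\langle F(G_{\bf z})\rangle-F(G)
=\frac{\theta^2}{2}\left[\frac{|{\bf b}|^2}{U(p)}-H\right]+o(\theta^2).
\end{equation}
Therefore $|{\bf b}|^2\ge U(p)H\ge H^2$. Choose a unit vector $\bf e$ with ${\bf b}=-|{\bf b}|{\bf e}$. By Eq.~(\ref{sta}),
\begin{equation}
\int_\gamma ds\,(1-{\bf e}\cdot\hat{\bf n})P=H-|{\bf b}|\le0 ,
\end{equation}
so $\hat{\bf n}={\bf e}$ almost everywhere on $\gamma$. By (i), the derivatives of $1_G$ perpendicular to $\bf e$ vanish, and its derivative along $\bf e$ is nonpositive. Thus $1_G$ is a nonincreasing function of ${\bf e}\cdot{\bf r}$, and $G$ is a half--space. This completes the proof.

Correlated Gaussian inputs require only a change of variables. Let their mean be zero and their covariance $C$ be positive definite, with largest eigenvalue $c$. Write $G=C^{1/2}G'$. Then $G'$ has probability $p$ under the uncorrelated density $P$, and the noise entropy of $G$ is
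\begin{equation}
\int_{\gamma'}ds\,|C^{-1/2}\hat{\bf n}|\,P\ \ge\ \frac{H(G')}{\sqrt c}\ \ge\ \frac{U(p)}{\sqrt c}.
\end{equation}
Equality holds throughout exactly when $G'$ is a half--space with $C\hat{\bf n}=c\,\hat{\bf n}$. The optimal boundaries are therefore precisely the planes perpendicular to a direction of largest variance.

Planes need not be optimal for other inputs. The example in Ref.~\cite{sb} is $P(x,y)=\rho(x)\rho(y)$, with $\rho(x)=e^{-|x|}/2$. Two families of solutions of Eq.~(\ref{local}) were proposed there as optimal. Type A, for extreme probabilities, consists of closed contours around the origin. Type B, for intermediate probabilities, consists of two rays joined by a convex arc, symmetric about $y=x$. The correct statement is somewhat simpler.

{\em For every $0<p<1$ with $p\ne1/2$, the minimum of $H$ is attained by a curved contour of type B and by no straight line. For $p=1/2$ it is attained by the line $y=-x$. Contours of type A are never optimal.}

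We use the standard adaptation of Ehrhard's rearrangement to product measures \cite{ehrhard,ros}. Let $v(x)$ be the $\rho$--mass of the vertical section of $G$ at $x$. Form $G^*$ by replacing each section with the upper half--line of the same mass, at whose endpoint $\rho$ equals $m=\min(v,1-v)$. If $\gamma$ consists of finitely many graphs $y_j(x)$, then
\begin{eqnarray}
H(G)&=&\int dx\,\rho(x)\sum_j\rho(y_j)\sqrt{1+y_j'^2}\nonumber\\
&\ge&\int dx\,\rho(x)\sqrt{\big[{\textstyle\sum_j}\rho(y_j)\big]^2+v'^2}\nonumber\\
&\ge&\int dx\,\rho(x)\sqrt{m^2+v'^2}=H(G^*).\label{rearr}
\end{eqnarray}
The first inequality is the triangle inequality. For the second, the tail from $y_j$ away from zero has mass $\rho(y_j)$, and these tails cover either the section or its complement. By approximation, $H(G^*)\le H(G)$ for every domain \cite{approx}.

A contour of type A has the form $|y|=g(x)$, with $g$ vanishing at the ends of its interval. Near these ends $\sum_j\rho(y_j)=e^{-g}>1/2\ge m$. The inequality (\ref{rearr}) is then strict, so the contour is not optimal.

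Rearranging an optimal domain vertically and then horizontally makes it monotone: with each point, it contains all points above and to the right. Every half--plane is also monotone after reflections in the axes. It thus remains to identify the monotone optimal domains. Their boundaries are curves, infinite in both directions, with tangent $(\cos\phi,-\sin\phi)$ and $0\le\phi\le\pi/2$. We may assume that the origin is not interior to $G$, by passing if necessary to the complement of $-G$, which is optimal for $1-p$.

Such a curve begins in the second quadrant and ends in the fourth, passing through either the first quadrant or the origin \cite{quadrants}. Its angle $\phi$ is continuous, and off the axes it obeys Eq.~(\ref{local}) \cite{variation}, which reads
\begin{equation}
\label{angle}
\frac{d\phi}{ds}=\lambda+{\rm sgn}(x)\sin\phi+{\rm sgn}(y)\cos\phi .
\end{equation}
In the fourth quadrant the right side increases with $\phi$. Unless it vanishes, $|d\phi/ds|$ can only grow, and $\phi$ leaves $[0,\pi/2]$. So this part of the curve is a ray, and by the same argument run backward so is the part in the second quadrant. If the latter has angle $\alpha$, then $\lambda=\sin\alpha-\cos\alpha$, and the former has angle $\pi/2-\alpha$.

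In the first quadrant $d\phi/ds\ge\lambda+1\ge0$, so $\alpha\le\pi/4$. Also $\alpha>0$, since otherwise $\phi$ would stay at the fixed point $0$. For $\alpha=\pi/4$ we get the line $y=-x$, with $p=1/2$. For $\alpha<\pi/4$ we get a contour of type B. Its arc has nonzero curvature and, by the symmetry $\phi\to\pi/2-\phi$, meets both axes at the same distance
\begin{equation}
R=\frac12\int_\alpha^{\pi/2-\alpha}\frac{(\sin\phi+\cos\phi)\,d\phi}{\lambda+\sin\phi+\cos\phi}.
\end{equation}
Every such contour has $p<1/2$ \cite{half}, so at $p=1/2$ only the line remains. This proves the statement.

In summary, a random shift combined with a dilation preserves the mean Gaussian probability of a domain and multiplies its mean noise entropy by $\cos\theta$. At a minimizer of $H-U(p)$, fluctuations of the probability must offset this gain, which is possible only if all normals to the boundary are the same. Apart from the divergence theorem and compactness, this is the whole proof that planes are the only optimal boundaries for Gaussian inputs. For exponential inputs in two dimensions, straight lines are optimal only at $p=1/2$, and a single family of extended curves attains the optimum at all other probabilities.

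\begin{thebibliography}{99}
\bibitem{approx} Intersecting $G$ with a large disk changes $p$ and $H$ arbitrarily little. A bounded set of finite perimeter is an $L^1$ limit of uniformly bounded polygonal sets whose perimeter measures converge weakly to its own \cite{perimeter}, so that $H$ converges too. A slight rotation removes vertical sides. Rearrangement does not increase distances in $L^1(P)$, so the inequality passes to the limit by (ii).
\bibitem{quadrants} The curve avoids the open third quadrant, because the origin is not interior to $G$. It contains no segment of an axis. Indeed, along a segment of the $x$ axis we could replace $v=1/2$ by $1/2+\epsilon\psi$, with $\psi\not\equiv0$ smooth, supported in the segment, and $\int\rho\psi=0$. By the last line of Eq.~(\ref{rearr}), this lowers $H$ by $|\epsilon|\int\rho|\psi|+O(\epsilon^2)$. The $y$ axis is treated alike.

Next, the domain $\{\max(x,y)>t\}$, with $t\ge0$ and $a=\rho(t)$, has probability $2a-a^2$ and entropy $2a-2a^2$. These domains and their complements show that $H<\min(p,1-p)$ at an optimum. But a monotone domain contained in $\{y\ge0\}$ has $m=v$, and hence $H\ge\int\rho v=p$; the same holds for $\{x\ge0\}$. So the curve enters both the second and the fourth quadrant, and by monotonicity its ends remain there.
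\bibitem{half} Put $\beta=\pi/4-\alpha$, so that $\lambda=-\sqrt2\sin\beta$. From $\sin\phi+\cos\phi\le\sqrt2$ we get $R\ge\beta/(1-\sin\beta)\ge\tan\beta>0$. The parts of $G$ in the second and fourth quadrants together have mass
\[
\frac{e^{-R}}{2(1+\tan\alpha)}=\frac{(1+\tan\beta)\,e^{-R}}{4}.
\]
The part in the first quadrant lies beyond the chord $x+y=R$, so its mass is at most $(1+R)e^{-R}/4$. Hence $p\le(1+R)e^{-R}/2<1/2$.
\end{thebibliography}

\end{document}
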